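# Vanishing Total Regret for Constrained Bandits with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller pulls arms with random costs, rewards and penalties until a budget $B$ runs out, and must keep its expected total penalty below $cB$. Known regret bounds for such problems grow with $B$, or at best stay bounded. We show that when the optimal mixture is nondegenerate and uses every arm, the *total* regret can tend to zero with no constraint violation. The benchmark is the best adaptive policy that knows the distributions. The minimax regret is $e^{-\Theta(B)}$ for Bernoulli costs, and $\Theta(B^{-1/2})$ for costs on a finer grid whose smallest step has probability bounded below. For arbitrary distributions, one policy has vanishing regret on every such instance, although no uniform rate is possible.

## 1 Introduction

Regret in a multi-armed bandit usually grows with the horizon, because information about an arm must be bought by pulling it. Constraints can remove this conflict. A scheduler that owes each user a share of the airtime must serve all of them anyway, and observes their statistics as it does so.

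Cayci, Zheng and Eryilmaz (2022), henceforth CZE, model such problems with a hard budget on random costs and a constraint on the expected penalty. They show that a stationary policy comes within $O(1)$ of the best causal policy, and give an $O(\sqrt{KB\log B})$ regret bound for their learning algorithm `LyOn`. In their two-armed experiment and their fair-allocation example, the optimal mixture uses every arm.

This raises a question: *when no arm is wasteful, does learning cost anything at all?* To answer it, we must determine what the best causal policy gains inside the $O(1)$ term. A learner must then collect that gain, while approaching the penalty limit from below to within $o(1)$.

### 1.1 Main Contributions

- *The constant term of the optimum:* We identify it as the value of a control problem for the budget overshoot (Section 4).
- *Vanishing regret:* We give feasible learning policies whose total regret tends to zero, for any number of arms and constraints (Section 5). They can outperform every feasible stationary policy that knows the distributions.
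- *Optimal rates:* We prove matching lower bounds in three cost regimes, already for two arms and one constraint (Section 6).

### 1.2 Related Work

Square-root worst-case bounds for bandits with knapsacks are due to Badanidiyuru et al. (2013). Logarithmic bounds under gap conditions were obtained by Flajolet and Jaillet (2015), Li et al. (2021), and Sankararaman and Slivkins (2021). Jiang and Ye (2024) obtain logarithmic regret and violation for constrained Markov decision processes. When some arm lies outside the optimal mixture, logarithmic regret is generally unavoidable (Burnetas et al., 2015).

The closest results give *bounded* regret. Kumar and Kleinberg (2022) obtain it with known distributions, Patil et al. (2021) under known quotas on pulls, and Chen et al. (2024) in revenue management with unknown demand. We know of no earlier guarantee of vanishing total regret in these models.

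Our overshoot problem is a version of the renewal decision problem of Derman et al. (1978); see Jiang and Zhao (2019) for its computation. Steering a resource toward a target follows Flajolet and Jaillet, and Kumar and Kleinberg. The drift estimate is that of Hajek (1982). Our bias cancellation is in the spirit of the jackknife, and the breakpoint count in Appendix D follows Gupta and Roughgarden (2017).

## 2 Constrained Reward Maximization When Every Arm Is Needed

There are $K\ge2$ arms and $m\ge1$ penalties; CZE take $m=1$. A pull of arm $k$ returns an independent draw of a cost, reward and penalty
$$(X,R,Y)\in[0,1]\times[0,1]\times[0,1]^m$$
from an unknown joint law with means $(\mu_k,\bar R_k,\bar Y_k)$. A causal, possibly randomized, policy knows $B$ and $c\in\mathbb R^m$, and pulls until the total cost exceeds $B$. As in CZE, the last pull counts in full. Let $N$ be the number of pulls and $O=\sum_{i\le N}X_i-B\in(0,1]$ the *overshoot*.

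**Definition 1 (Regret and Violation).** Let
$$\mathrm{REW}=\mathbb E\sum_{i\le N}R_i,\qquad D=\frac1B\,\mathbb E\sum_{i\le N}Y_i-c .$$
A policy is *feasible* if $D\le0$. Let $\mathrm{OPT}(B)$ be the supremum of REW over feasible policies, which may depend on the instance. The regret is $\mathrm{REG}=\mathrm{OPT}(B)-\mathrm{REW}$.

A feasible policy therefore has $\mathrm{REG}\ge0$.

**Definition 2 (Interior Instance).** An instance is *interior with margin* $\gamma\in(0,1)$ if every $\mu_k\ge\gamma$ and some set $J$ of $K-1$ constraints has the following properties.

1. The $K\times K$ matrix $A$ with columns $(\mu_k,\bar Y_{k,J})$ satisfies $\|A^{-1}\|\le1/\gamma$.
2. For $x^*=A^{-1}(1,c_J)$ and $(\alpha,\lambda)=A^{-\top}\bar R$, all entries of $x^*$ and $\lambda$ are at least $\gamma$.
3. $\sum_kx_k^*\bar Y_{k,i}\le c_i-\gamma$ for $i\notin J$.

These instances form the class $\mathcal I(\gamma)$. The *grid class* $\mathcal G_M(\gamma)\subset\mathcal I(\gamma)$ further requires $X\in\{0,1/M,\dots,1\}$ and $\mathbb P(X=1/M)\ge\gamma$ for every arm.

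In words, the linear program $\max\{\bar R\cdot x:x\ge0,\ \mu\cdot x=1,\ \sum_kx_k\bar Y_k\le c\}$ has a unique nondegenerate solution that uses every arm. Its tight constraints are $J$, and its value $r^*=\alpha+\lambda\cdot c_J$ is the optimal reward rate of CZE. The number $\alpha$ may have either sign.

**Application to two arms.** With one constraint, an instance is interior for some margin whenever
$$\bar R_1/\mu_1>\bar R_2/\mu_2,\qquad \bar Y_1/\mu_1>c>\bar Y_2/\mu_2 .$$
The two-armed experiment of CZE is of this kind and lies in $\mathcal G_1$.

**Application to fair allocation.** Reserve a share $a_i>0$ of the budget for each arm $i$, with $\sum_ia_i<1$. To encode this, let arm $k$ incur the penalties $Y_i=X\mathbb 1\{k\ne i\}$ and put $c_i=1-a_i$. For any $K$, every instance with positive mean costs and a unique best reward rate is interior. The set $J$ consists of the other arms, and $\lambda_i$ is the gap in reward rate of arm $i$.

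Below, $C$ and the $\varepsilon_i$ are positive constants depending only on $\gamma,K,m,c$, and on $M$ for grid costs. The same holds for the threshold implicit in "large $B$".

## 3 Outline of the Design Methodology and Main Results

**(i) Reduction to overshoot control.** On an interior instance, reward depends on the policy only through the expected overshoot and the expected penalty. Exploration is therefore free, provided that its penalty is balanced later.

**(ii) Learning the endgame.** The overshoot is essentially decided on a final stretch of the budget, which we call the *endgame*. We learn a rule for it from the earlier pulls.

**(iii) Calibrating the penalty.** The endgame incurs a penalty after the last chance to correct it. We measure this penalty by rehearsal and pay for it in advance.

The resulting rates for feasible policies are as follows.

| Class | Minimax total regret | Results |
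|---|---|---|
| $\mathcal G_1(\gamma)$, Bernoulli costs | $e^{-\Theta(B)}$ | Theorems 1, 3(a) |
| $\mathcal G_M(\gamma)$, $M\ge2$ | $\Theta(B^{-1/2})$ | Theorems 1, 3(b) |
| $\mathcal I(\gamma)$, arbitrary laws | $\Theta(1)$, but $o(1)$ on each fixed instance | Theorems 2, 3(c) |

## 4 An Oracle with Vanishing Optimality Gap

**Proposition 1 (Reward Identity).** On $\mathcal I(\gamma)$, every policy satisfies
$$\mathrm{REW}=r^*B+\alpha\,\mathbb E O+B\lambda\cdot D_J. \tag{1}$$
Moreover, $D_i\le-\gamma+C(1/B+|D_J|)$ for $i\notin J$.

Let $s=1$ if $\alpha\ge0$, and $s=-1$ otherwise. Let $W(b)$ be the supremum of $\mathbb E[sO]$ from budget $b$, ignoring the constraints, and put $W(b)=-sb$ for $b<0$. Writing $X^{(k)}$ for a cost of arm $k$, we have
$$W(b)=\max_k\mathbb E\,W(b-X^{(k)}),\qquad b\ge0. \tag{2}$$
By (1), $\mathrm{OPT}(B)\le r^*B+|\alpha|W(B)$. Hence every policy satisfies
$$\mathrm{REG}\le|\alpha|\big(W(B)-\mathbb E[sO]\big)-B\lambda\cdot D_J. \tag{3}$$

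Let $G$ be the closed subgroup of $\mathbb R$ generated by the supports of the costs. Either $G=\mathbb R$, or $G=h\mathbb Z$ for some $h>0$. Define
$$\omega(L)=\sup\{W(b)-W(b'):\ b,b'\ge L-1,\ b-b'\in G\}\le1 .$$

**Proposition 2 (The Initial Budget Is Forgotten).** For every instance, $\omega(L)\to0$ as $L\to\infty$. The decay is exponential if $G=h\mathbb Z$, or if every cost has a density bounded away from zero on $[0,1]$.

**Proposition 3 (Expansion of the Optimum).** On $\mathcal I(\gamma)$, for large $B$,
$$0\le r^*B+|\alpha|W(B)-\mathrm{OPT}(B)\le|\alpha|\,\omega(\varepsilon_2B).$$

The proofs are in Appendix B. In particular, $\mathrm{OPT}(B)-r^*B$ converges if $G=\mathbb R$, and is asymptotically periodic otherwise.

Stationary policies can miss this constant. Appendix E gives an instance in $\mathcal G_2$ on which every feasible stationary policy has regret at least $6/91-o(1)$. Also, by (1), a safety margin $D_J\approx-B^{-1/2}$, such as that of `LyOn`, costs regret of order $\sqrt B$.

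## 5 Algorithm Design Based on Rehearsal

Both algorithms first pull each arm $n$ times. If the empirical means are not interior for any margin, the algorithm pulls arm 1 thereafter. Otherwise they determine a set $J$ and an estimate $\hat\alpha$ with sign $\hat s$. Put $Z=(Y-cX)_J$, and let $\zeta_k$ and $\hat\zeta_k$ be its true and empirical means under arm $k$.

The algorithms keep a *signed* virtual queue, updated after each subsequent pull by
$$Q\leftarrow Q+Z+\xi,$$
where the $\xi$ are independent standard Gaussian vectors. To *steer* means to pull an arm minimizing $Q\cdot\hat\zeta_k$. This is quadratic drift minimization with no reward term. The added noise makes the queue mix, and contributes nothing in expectation.

### 5.1 The Policy `LyTwice` for Grid Costs

Let $\hat\phi$ choose a maximizing arm in (2), computed with the empirical cost laws and $\hat s$. A *pass* on a budget $b$ steers until at most $L$ of $b$ remains, and then follows $\hat\phi$ until $b$ is exceeded. Its *excess* is $\Gamma=Q+c_JO$, where $Q$ is the final queue and $O$ is the overshoot over $b$.

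**Algorithm 1: `LyTwice`.** Input $B,c,M,\varepsilon$. Set $n=L=\lceil\varepsilon B\rceil$ and $\delta=e^{-\varepsilon^2B}$.

1. Pull each arm $n$ times and compute $\hat\phi$. Set $Q$ to the sum of $Z$ over these pulls.
2. Set aside $\lfloor B/2\rfloor$ of the budget and run a pass on the rest. Call its excess $\Gamma_1$.
3. Add $\Gamma_1+\delta\mathbf 1$ to $Q$.
4. Run a pass on all the remaining budget. Call its excess $\Gamma_2$.

*Intuition:* Summing the queue updates gives
$$\sum_{i\le N}Y_{i,J}-c_JB=\Gamma_2-\Gamma_1-\delta\mathbf 1-\sum\xi . \tag{4}$$
A pass forgets its initial state exponentially fast. The two excesses therefore have almost the same mean, which cancels without ever being computed.

**Theorem 1 (Performance Bounds for `LyTwice`).** For a sufficiently small constant $\varepsilon$ and all large $B$, `LyTwice` is feasible on every instance of $\mathcal G_M(\gamma)$, and
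$$\mathrm{REG}\le CB^{-1/2}.$$
If $M=1$, then $\mathrm{REG}\le Ce^{-\varepsilon^2B}$.

The proof is in Appendix C. For fixed $K,m,M$, the algorithm uses constant time per pull and a table of size $O(B)$.

### 5.2 The Policy `LyTape` for Arbitrary Distributions

For general costs, two passes need not become close in total variation. We therefore replay stored samples from the budget that actually remains.

Define $U_0=0$, $U_i(b)=0$ for $b<0$, and
$$U_i(b)=s\max_k s\,\mathbb E\big[X^{(k)}+U_{i-1}(b-X^{(k)})\big],\qquad b\ge0. \tag{5}$$
Let $\hat U_i$ be the version with the empirical cost laws and $\hat s$, and let $\hat\phi_i(b)$ be its smallest maximizing arm. *Plan $j$* pulls arm $j$ until at most $L$ remains, then follows $\hat\phi_t,\dots,\hat\phi_1$, and then pulls arm 1 if any budget is left.

**Algorithm 2: `LyTape`.** Input $B,c$. With $\ell=\lceil\log B\rceil$, set $n=\lfloor B/\ell\rfloor$, $L=\ell^2$, $t=\ell^4$ and $\delta=\ell^{10}/\sqrt B$.

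1. Pull each arm $n$ times and compute the plans.
2. Pull each arm $n$ more times. Cut these outcomes into $\lfloor n/t\rfloor$ *tapes*, each with $t$ outcomes per arm.
3. Set $Q$ to the sum of $Z$ so far. Steer until the remaining budget $b$ is at most $\ell^3$.
4. Replay each plan $j$ from $b$ on every tape, for at most $t$ pulls. Let $\hat f_j(b)$ be the average of $\sum Y_J-c_Jb$.
5. Find a probability vector $w$ with $\sum_jw_j\hat f_j(b)=-Q-\delta\mathbf 1$. Draw $j\sim w$ and execute plan $j$. If there is no such $w$, execute plan 1.

**Theorem 2 (Performance Bounds for `LyTape`).** For all large $B$, `LyTape` is feasible on every instance of $\mathcal I(\gamma)$, and
$$\mathrm{REG}\le C\frac{(\log B)^{10}}{\sqrt B}+C\,\omega(\log^2B).$$
In particular, $\mathrm{REG}\to0$ on every interior instance. The rate is $\tilde O(B^{-1/2})$ in the two exponential cases of Proposition 2.

The proof is in Appendix D. `LyTape` does not need to know $\gamma$, but its dynamic program can have quasi-polynomial size.

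**Remark 1.** Both algorithms can guard against non-interior instances. After the first $\lceil\log B\rceil^2$ pulls of each arm, switch to a general-purpose policy unless the empirical means have margin $2\gamma$. Except with probability $e^{-\Omega(\log^2B)}$, instances outside $\mathcal I(\gamma)$ switch and instances in $\mathcal I(4\gamma)$ do not. By (7) below, Theorem 2 persists at margin $4\gamma$. So do feasibility and the $O(B^{-1/2})$ bound of Theorem 1, with $\delta=1/B$.

## 6 Lower Bounds

**Theorem 3 (Optimality of the Rates).** Let $K=2$, $m=1$ and $c=1/2$. Let $\gamma$ be sufficiently small in terms of $M$, and let $B$ be large. A policy that is feasible throughout one of the following classes has, on some member of that class, regret at least

- (a) $14^{-B-1}$, for $\mathcal G_1(\gamma)$;
- (b) $\varepsilon_3B^{-1/2}$, for $\mathcal G_M(\gamma)$ with $M\ge2$;
- (c) $\varepsilon_3$, for $\mathcal I(\gamma)$.

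The proof is in Appendix E. Part (c) shows that an instance-dependent term is necessary in Theorem 2.

## 7 Conclusion

On interior instances, knowing the distributions is asymptotically worth nothing, even in total reward. The speed at which its value disappears is governed by the costs. We have not treated degenerate instances, and the best rate for a given singular nonlattice cost law remains open.

## Appendix A: Preliminary Results

### A.1 Stopping Times and Dynamic Programming

From any budget $b$ and under any policy, Wald's identity and Azuma's inequality give
$$\mathbb EN\le\frac{b+1}\gamma,\qquad\mathbb P(N>i)\le e^{-\gamma^2i/8}\quad\text{for }i\ge2b/\gamma. \tag{6}$$
All totals, queue values and excesses in our algorithms are bounded by $C\sum_{i\le N}(1+|\xi_i|)$, where $\xi_i=0$ if no noise is drawn. This bound has second moment $O(B^2)$. By Cauchy–Schwarz,
$$\text{an event of probability }p\text{ contributes at most }CB\sqrt p\text{ to their expectations.} \tag{7}$$
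By Wald's identity, $\sum\xi$ has mean zero given the outcomes of step 1.

The function $U_i(b)$ in (5) is the largest ($s=1$) or smallest ($s=-1$) expected cost of the first $\min(i,N)$ pulls. By induction it is nondecreasing, with $U_i(b)\in[0,b+1]$ for $b\ge0$. By (6), it converges to $b+sW(b)$. This proves (2) and shows that $b+sW(b)$ is nondecreasing.

Put $\Delta(b,k)=W(b)-\mathbb EW(b-X^{(k)})\ge0$. If pull $i$ uses arm $I_i$ at remaining budget $b_i$, optional stopping gives
$$W(b_1)-\mathbb E[sO]=\mathbb E\sum_{i\le N}\Delta(b_i,I_i). \tag{8}$$
Thus $W(b_i)$ is a supermartingale under every policy. It is a martingale under a maximizing rule in (2), and such a rule is optimal.

### A.2 Mixtures and Drift

Let $z_k=\zeta_k/\mu_k$.

**Lemma 1.** If $|v|\le\varepsilon_1$ and $|v_k-z_k|\le\varepsilon_1$ for all $k$, then $\sum_kw_kv_k=v$ for some probability vector $w$.

*Proof.* The matrix with columns $(1,z_k)$ is obtained from $A$ by rescaling columns and subtracting multiples of the first row. Its inverse has norm at most $C$. It maps the vector $(\mu_kx_k^*)_k$, whose entries are at least $\gamma^2$, to $(1,0)$. A sufficiently small perturbation of this system therefore has a positive solution. ∎

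Let $\mathcal E$ be the event that all empirical means from step 1 are within $\varepsilon_0$ of the truth. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le Ce^{-2n\varepsilon_0^2}$. For small $\varepsilon_0$, on $\mathcal E$ the empirical means are interior with the correct $J$, and $\hat\alpha$ is Lipschitz in them. Since $\hat s\ne s$ implies $|\alpha|\le|\hat\alpha-\alpha|$,
$$|\alpha|\,\mathbb P(\mathcal E,\ \hat s\ne s)\le C/\sqrt n. \tag{9}$$

**Lemma 2.** There are constants $a>0$ and $\rho<1$ such that, on $\mathcal E$, a steering step from $q$ to $Q'$ satisfies
$$\mathbb E\,\Phi(Q')\le\rho\,\Phi(q)+C,\qquad\Phi(q)=e^{a|q|}.$$

*Proof.* By Lemma 1, the convex hull of the $z_k$ contains the ball of radius $\varepsilon_1$. Hence $\min_kq\cdot\zeta_k\le-\gamma\varepsilon_1|q|$. For small $\varepsilon_0$, the chosen arm $I$ has $q\cdot\zeta_I\le-\gamma\varepsilon_1|q|/2$.

Let $H=Z+\xi$ and $x=|q+H|-|q|$. Then $|x|\le|H|$ and
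$$x\le\frac{q\cdot H}{|q|}+\frac{|H|^2}{2|q|}.$$
So $\mathbb Ex\le-\gamma\varepsilon_1/4$ when $|q|\ge C$. For such $q$, the inequality $e^{ax}\le1+ax+a^2|H|^2e^{a|H|}$ gives $\mathbb Ee^{ax}\le\rho<1$ for a small constant $a$. For $|q|\le C$, the expectation $\mathbb E\Phi(Q')$ is bounded. ∎

## Appendix B: Proofs of Propositions 1–3

**Proof of Proposition 1.** Let $T$ be the vector of expected pull counts. Wald's identity gives $\mathrm{REW}=\bar R\cdot T$ and
$$AT=(B+\mathbb EO,\ Bc_J+BD_J).$$
Taking the inner product with $(\alpha,\lambda)$ gives (1). Also $T/B=x^*+A^{-1}(\mathbb EO/B,D_J)$, which with condition 3 of Definition 2 proves the second claim. ∎

**Proof of Proposition 2.** Fix a coset of $G$. Let $\overline W(L)$ and $\underline W(L)$ be the supremum and infimum of $W$ over its points in $[L-1,\infty)$, and let $d(L)$ be their difference. The optimal trajectory from any $b>L$ enters $(L-1,L]$, and $W$ is a martingale along it. Both extrema may therefore be taken over $[L-1,L]$. Assume $L\ge3$.

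*The case $G=\mathbb R$.* Suppose $d=d(L)>0$, and choose $u\in[L-1,L]$ with $W(u)\ge\overline W(L)-d/4$. Since $b+sW(b)$ is nondecreasing, $W(u+sx)\ge W(u)-x$ for $x\in[0,1]$. Hence $W\ge\underline W(L)+d/2$ on an interval $I$ of length $d/4$ with endpoint $u$.

From a large budget, pull uniformly random arms until the remainder is at most $\max I$. By the renewal theorem (Asmussen, 2003, Ch. V), the distance below $\max I$ converges in law to the density $\mathbb P(X>x)/\mathbb EX$. This density is nonincreasing on $[0,1]$, so the limiting probability of landing in $I$ is at least $d/4$. The landing point is always at least $L-2$. By the supermartingale property,
$$\liminf_{b\to\infty}W(b)\ge\underline W(L-1)+d(L)^2/8 .$$
As $L\to\infty$, $\underline W(L-1)$ tends to the left side. Thus $d(L)\to0$.

*The case $G=h\mathbb Z$.* We have $W(ih+x)=W(ih)-sx$ for $x\in[0,h)$, so $d=\omega$ on every coset. Choose $u\in[L-1,L]$ attaining $\overline W(L)$. By the lattice renewal theorem, there is $t_0$ such that uniform pulls hit $u$ with probability at least $h/2$ from any distance at least $t_0$. A miss lands at $L-2$ or above. Therefore
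$$d(L+t_0+1)\le(1-h/2)\big(\overline W(L)-\underline W(L-1)\big)\le(1-h/2)\,d(L-1).$$

*Densities at least $\eta>0$.* From any $b\in[L-1,L]$, the remainder after two optimal pulls has density at least $\eta^2/4$ on $[L-7/4,L-5/4]$. These laws share a common part of mass $\eta^2/8$. Hence $d(L)\le(1-\eta^2/8)\,d(L-2)$. ∎

**Proof of Proposition 3.** The first inequality follows from (1). For the second, let policy $j$ pull arm $j$ until at most $L=\varepsilon_2B$ remains, and then follow an optimal rule for (2). By Wald's identity and (6), it has
$$D_J=z_j+O(\varepsilon_2+1/B).$$
For small $\varepsilon_2$, Lemma 1 gives a lottery over these policies with $D_J=0$. By Proposition 1, the lottery is feasible. Its endgame starts at some $b'\in(L-1,L]$ with $B-b'\in G$. So $\mathbb E[sO]=\mathbb EW(b')\ge W(B)-\omega(L)$, and (1) completes the proof. ∎

## Appendix C: Performance Bounds for `LyTwice`

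### C.1 Bounding the Constraint Violation

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Let $P$ be a Markov kernel and $\Phi\ge1$ a function with $P\Phi\le\rho\Phi+C_1$, where $\rho<1$. Suppose that, for some $r>2C_1/(1-\rho)$, the laws $P(x,\cdot)$ with $\Phi(x)\le r$ all dominate one measure of mass $\kappa>0$. Then $P$ has an invariant law $\pi$ with $\pi\Phi\le C_1/(1-\rho)$, and
$$|P^if(x)-\pi f|\le C_2\theta^i\Phi(x)\quad\text{whenever }|f|\le\Phi .$$
Here $C_2$ and $\theta<1$ depend only on $\rho,C_1,r,\kappa$.

Condition on an outcome of step 1 in $\mathcal E$. For each integer $i\ge L$, observe a pass when its remaining budget $b$ first lies in $(i-1,i]$, and record $(Q,i-b)$. In both passes $b\in B+\mathbb Z/M$, so the offset $i-b$ takes the same $M$ possible values. As $i$ decreases, the records form a Markov chain whose kernel $P$ is the same in both passes.

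*Drift.* A transition takes at least one pull, and at most $2/\gamma$ pulls in expectation. By Lemma 2, the first pull contracts $\Phi$, and each later pull raises its expectation by at most $C$. Optional stopping gives $P\Phi\le\rho\Phi+C_1$.

*Minorization.* Start with $Q$ in a fixed bounded set. With probability bounded below, every cost in the transition equals $1/M$ and every noise vector but the last has norm at most 1. The transition then takes at most $M$ pulls and ends at the smallest offset. The last Gaussian gives $Q$ a density bounded below on the unit ball. Harris' theorem therefore applies with uniform constants.

Let $f$ be the expected excess of a pass given its record at $L$. By (6), $|f|\le|Q|+C(L+1)\le CB\,\Phi$. For small $\varepsilon$, each pass makes at least $B/4$ transitions. If pass $j$ starts with queue $q_j$, it follows that
$$\big|\mathbb E[\Gamma_j\mid\text{history before pass }j]-\pi f\big|\le CB\,\theta^{B/4}e^{a|q_j|}. \tag{10}$$
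When $|q_j|\le\sqrt\varepsilon B$, the right side is at most $e^{-\varepsilon B}$, for small $\varepsilon$ and large $B$.

We have $|q_1|\le C\varepsilon B$. To bound $q_2$, consider three events in the first pass.

- The queue at the record $L$ exceeds $\sqrt\varepsilon B/8$ in norm. The drift bound gives $\mathbb E\Phi\le e^{C\varepsilon B}+C$ there, so Markov's inequality applies.
- The endgame takes more than $C'\varepsilon B$ pulls, for a large constant $C'$. Here (6) applies.
- The norms of its first $C'\varepsilon B$ queue increments sum to more than $\sqrt\varepsilon B/8$. This sum has exponential moment at most $e^{C\varepsilon B}$.

For small $\varepsilon$, each event has probability at most $e^{-\varepsilon B}$. Outside them, the pass ends with $|Q|\le\sqrt\varepsilon B/4$. Then $q_2=2Q+c_JO+\delta\mathbf 1$ has norm at most $\sqrt\varepsilon B$.

Now take expectations in (4). The terms $\pi f$ in (10) cancel. The exceptional events, including $\mathcal E^c$, are handled by (7) and $|\pi f|\le CB$. For small $\varepsilon$ and large $B$,
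$$|BD_J+\delta\mathbf 1|\le CB\big(e^{-\varepsilon_0^2\varepsilon B}+e^{-\varepsilon B/2}\big)\le\delta/2 .$$
Every entry of $BD_J$ thus lies in $[-2\delta,0]$. By Proposition 1 the policy is feasible, and the last term of (3) is at most $C\delta$.

If $M=1$, the overshoot equals $\lfloor B\rfloor+1-B$ under every policy. The first term of (3) vanishes, which proves this case of Theorem 1.

### C.2 Bounding the Regret

Index budgets by their *level* $i=\lfloor Mb\rfloor$. Let block $l\ge0$ consist of the levels $(l-1)M,\dots,lM-1$. Write $\mathrm{osc}_l(u)$ for the oscillation of a sequence $u$ on block $l$, and put $\vartheta=1-(\gamma/2)^M$.

**Lemma 3.** Suppose $u_i=\sum_{j=1}^Ma_{ij}u_{i-j}+e_i$ on block $l+1$, where each $a_i$ is a probability vector, $a_{i1}\ge\gamma/2$ and $|e_i|\le\bar e$. Then
$$\mathrm{osc}_{l+1}(u)\le\vartheta\,\mathrm{osc}_l(u)+2M\bar e .$$
The oscillation on the two blocks together is at most $\mathrm{osc}_l(u)+2M\bar e$.

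*Proof.* Unroll the recursion. Up to an error of $M\bar e$, each entry of block $l+1$ is an average of block $l$. This average gives weight at least $(\gamma/2)^M$ to the last entry of block $l$. ∎

Let $p_k$ be the law of $MX^{(k)}$ given $X^{(k)}>0$, and let $\hat p_k$ be its empirical version. The error $e=\max_k\|\hat p_k-p_k\|_1$ satisfies $\mathbb E[e;\mathcal E]\le C/\sqrt n$. Write $(p\,u)_i=\sum_jp(j)u_{i-j}$. Removing the zero costs turns (2) into
$$W_i=\max_k(p_kW)_i .$$
Lemma 3 gives $\mathrm{osc}_l(W)\le\vartheta^l$. All later values stay in the range of block $l$, so $\omega(L)\le\vartheta^L$.

Suppose $\hat s=s$ and $e\le\gamma/2$. The empirical solution $\hat W$ then obeys the same oscillation bounds. Put $u=\hat W-W$, which vanishes on block 0. A difference of two maxima lies between the smallest and largest of the termwise differences. Hence $u_i$ is a convex combination over $k$ of
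$$(p_ku)_i+\big((\hat p_k-p_k)\hat W\big)_i .$$
On block $l+1$, the second term is at most $e\vartheta^l$ in absolute value. By Lemma 3 and induction, the oscillation of $u$ on blocks $l$ and $l+1$ together is at most $Ce(l+1)\vartheta^l$.

At a level $i$ in block $l+1$, let $k$ be an optimal arm and $\hat k$ the arm chosen by $\hat\phi$. Since $\hat k$ is optimal for $\hat W$,
$$\Delta(i,\hat k)\le\big((p_k-p_{\hat k})W\big)_i-\big((\hat p_k-\hat p_{\hat k})\hat W\big)_i\le Ce(l+1)\vartheta^l .$$
Each level receives at most $1/\gamma$ pulls in expectation. Summing in (8), the final endgame loses at most $Ce$. This bound is trivial when $e>\gamma/2$, because the loss never exceeds 1.

Combining this with (3) and (9),
$$\mathrm{REG}\le C\big(\vartheta^L+n^{-1/2}+\mathbb P(\mathcal E^c)+\delta\big)\le CB^{-1/2}.\qquad∎$$

## Appendix D: Performance Bounds for `LyTape`

**The endgame.** Let $F_k$ and $\hat F_k$ be the true and empirical cost distribution functions from step 1, and let $e=\max_k\|\hat F_k-F_k\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ee\le C/\sqrt n$.

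On $b\le L$, each $\hat U_i$ is nondecreasing with values in $[0,L+1]$. Writing monotone functions as integrals of indicators of half-lines gives
$$\Big|\int\big(x+\hat U_i(b-x)\big)\,d(\hat F_k-F_k)(x)\Big|\le(L+2)e .$$
Suppose $\hat s=s$. By induction, $\hat U_i$ is within $i(L+2)e$ of $U_i$. It is equally close to the true expected cost of following $\hat\phi_i,\dots,\hat\phi_1$. By (6), truncation after $t$ pulls changes any policy's expected cost by at most $(L+1)e^{-\gamma^2t/8}$.

The endgame therefore loses at most $2t(L+2)e+1/B$ relative to $W$ at its starting point. That point lies in $(L-1,L]\cap(B+G)$. Together with (9), this gives
$$|\alpha|\big(W(B)-\mathbb E[sO]\big)\le C\omega(L)+C\ell^7/\sqrt B. \tag{11}$$

**Accuracy of the replays.** Fix an outcome of step 1 in $\mathcal E$. Let $f_j(b)$ be the true mean of $\sum Y_J-c_Jb$ under plan $j$ from budget $b$. The budget in step 4 depends on the tapes, so we need a bound that is uniform over $b\in(\ell^3-1,\ell^3]$.

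By induction, $\hat U_i$ and $\hat\phi_i$ are step functions whose breakpoints are sums of fewer than $i$ costs from step 1, with repetition allowed. For $i\le t$ there are at most $(Kn+1)^t$ such sums.

On a fixed tape, each decision compares $b-\sigma$ with $0$, $L$ or a breakpoint. Here $\sigma$ is the total cost of initial segments of the tape's $K$ rows, and has at most $(t+1)^K$ possible values. The replayed penalty is thus a step function of $b$ with at most $e^{C\ell^5}$ breakpoints. Its coordinates lie in $[0,t]$.

As $b$ varies, the list of replayed penalties on the $\tau=\lfloor n/t\rfloor$ independent tapes takes at most $e^{C\ell^5}$ values. Symmetrization and Massart's finite-class lemma bound the expected uniform deviation of their average by $Ct\sqrt{\ell^5/\tau}$. By (6), stopping a replay at $t$ pulls changes its mean by at most $1/B$. The bounded-differences inequality now gives, with probability at least $1-B^{-10}$,
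$$\max_j\sup_b|\hat f_j(b)-f_j(b)|\le C\ell^9/\sqrt B. \tag{12}$$

**The queue.** Steering starts with $|Q|\le CB/\ell$. It lasts at least $B/2$ pulls and, by (6), at most $CB$ pulls except with probability $e^{-B}$. If steering continued forever, Lemma 2 would give
$$\mathbb E\Phi(Q_i)\le\rho^ie^{CB/\ell}+C\le C'\qquad\text{for }i\ge B/2 .$$
By a union bound over $B/2\le i\le CB$, step 3 ends with $|Q|\le\ell^2$, except with probability $B^{-10}$.

**Calibration.** Wald's identity and (6) give $f_j(b)=bz_j+O(L)$. On the events above, $\hat f_j(b)/b=z_j+O(1/\ell)$ and $(Q+\delta\mathbf 1)/b=O(1/\ell)$. By Lemma 1, the vector $w$ in step 5 exists.

The total $\sum_{i\le N}Y_{i,J}-c_JB$ equals $Q-\sum\xi$ at the end of step 3, plus the executed plan's value of $\sum Y_J-c_Jb$. The plan uses fresh pulls, so that value has conditional mean $\sum_jw_jf_j(b)$. By the choice of $w$,
$$Q+\sum_jw_jf_j(b)=-\delta\mathbf 1+\sum_jw_j\big(f_j(b)-\hat f_j(b)\big).$$
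Using (12), (7) and the zero mean of the noise,
$$|BD_J+\delta\mathbf 1|\le C\ell^9/\sqrt B\le\delta/2 .$$
Proposition 1 gives feasibility, and (3) with (11) gives the regret bound. The remaining claims follow from Proposition 2. ∎

## Appendix E: Proof of Theorem 3

All the instances below have $R=(X+Y)/2$, so that $\alpha=\lambda=1/2$. Arm 2 has $Y=0$.

**Part (a).** Let $X=1$ for both arms, and let arm 1 have $Y\sim\mathrm{Bernoulli}(y)$ with $y\in[3/4,1]$. Then $x_1^*=1/(2y)$, and these instances have a common margin. The number of pulls is $N=\lfloor B\rfloor+1$.

A feasible policy has regret $g(y)/2$, where $g(y)=B/2-\mathbb E_y\sum Y_i$. This is a polynomial of degree at most $N$ with $g(0)=B/2$. The map $y\mapsto8y-7$ sends $[3/4,1]$ to $[-1,1]$ and $0$ to $-7$. By the extremal property of Chebyshev polynomials,
$$B/2\le(7+\sqrt{48})^N\max_{[3/4,1]}|g|\le14^N\max_{[3/4,1]}|g| .$$
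This proves (a) for $B\ge4$.

**Parts (b) and (c).** Let $M\ge2$ and $h=1/M$. Arm 1 has $Y=1$. Arm $k$ costs $h$ with probability $q_k$, and $2h$ otherwise. Here $x_1^*=1/2$ and $x_2^*\ge1/2$, so the instance is interior with a margin that depends only on $M$.

For $1/B\le\eta\le1/4$, put $\beta=\sqrt{\eta/(8MB)}\le\eta$. Consider the two instances
$$(q_1,q_2)=(\eta+\beta,\eta)\qquad\text{and}\qquad(q_1,q_2)=(\eta,\eta+\beta).$$
There are at most $MB+1$ pulls, each contributing relative entropy at most $2\beta^2/\eta$. By Pinsker's inequality, the two laws of the history are within total variation distance $1/2$.

Index budgets by level, and let $d_i=W_i-W_{i-1}$. Equation (2) becomes
$$d_{-1}=-h,\qquad d_i=\max_k\{-(1-q_k)\,d_{i-1}\}. \tag{13}$$
The signs alternate. The arm with smaller $q_k$ is optimal at even levels, and the other arm at odd levels. Every pull is therefore wrong in exactly one of the two instances.

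A wrong pull at a level $i\le1/\eta$ has
$$\Delta=\beta|d_{i-1}|\ge\beta h(1-2\eta)^i\ge\beta h/16 .$$
Every history contains at least $1/(4\eta)$ pulls at these levels. By (8) and the total variation bound, the two values of $W(B)-\mathbb EO$ sum to at least
$$\frac12\cdot\frac1{4\eta}\cdot\frac{\beta h}{16}=\frac{h}{128\sqrt{8M\eta B}} .$$

Also $|d_i|\le h(1-\eta)^{i+1}$, and all later values of $W$ lie between $W_{i-1}$ and $W_i$. Hence $\omega(\varepsilon_2B)\le e^{-\varepsilon_2\eta B}$, where $\varepsilon_2$ does not depend on $\eta$. By (1) and Proposition 3, a policy feasible on both instances has, on one of them,
$$\mathrm{REG}\ge\frac12\left(\frac{h}{256\sqrt{8M\eta B}}-e^{-\varepsilon_2\eta B}\right).$$
Taking $\eta=1/4$ proves (b). Taking $M=2$ and $\eta=C_0/B$, for a sufficiently large constant $C_0$, proves (c). ∎

**The gap of stationary policies.** In the same family, take $h=1/2$ and $(q_1,q_2)=(1/4,3/4)$. Summing (13) gives $W_i-W_{-1}\to9h/13$.

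Under a stationary policy, a pull costs $2h$ with a fixed probability $p\le3/4$. The corresponding limit is $hp/(1+p)\le3h/7$, and the convergence is uniform in $p$. By (1) and Proposition 3, every feasible stationary policy has
$$\mathrm{REG}\ge\frac h2\Big(\frac9{13}-\frac37\Big)-o(1)=\frac6{91}-o(1),$$
as claimed in Section 4.
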